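# One-level stability of lifting one coefficient at a time: a short proof and its boundary exceptions

Claude

*Autonomous unpublished manuscript*

**Summary.** Jansen, Nason and Silverman stated that the single steps of their lifting transform are uniformly bounded and boundedly invertible under a minimum angle condition. We give a short proof based on the Cauchy–Schwarz inequality and one orthogonal projection. For inverse distance prediction, natural neighbour prediction and least squares prediction that does not extrapolate, each step and its inverse have Euclidean norm at most 3, with no angle condition. Extrapolating least squares steps are covered under the angle condition, provided that they use those authors' principal component safeguard and that the scaling function integrals stay positive. Examples show that the statement fails if either proviso is dropped. We also derive their bound on the wavelet coefficients of Lipschitz functions, assuming bounded scaling maps, bounded sums of absolute prediction weights and, for smoothness above 1, exact prediction of affine functions.

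*Keywords*: Hat matrix; Irregular data; Lifting; Stability; Wavelets

## 1. Introduction

### 1.1. Background

Lifting (Sweldens, 1998) builds a wavelet transform from simple invertible operations. Jansen, Nason and Silverman (2009), referred to below as JNS, adapted it to graphs and scattered data by removing one site at each step. The value at that site is predicted from its neighbours with weights $a$, and the residual is fed back to the neighbours with weights $b$.

JNS gave two theoretical results. Their proposition 2, our main subject, concerns *stability*: if all triangulation angles are bounded below, then the one-level transforms and their inverses are uniformly bounded. Their proposition 1 concerns *sparsity*: a Lipschitz $\nu$ function has coefficients of order $h^{\min(\nu,2)}$ at scale $h$.

Their stability proof first bounds the number of neighbours and then bounds the weights entry by entry. For non-negative $a$, a separate lemma bounds the entries of $b$ through a case distinction and the maximization of a rational function. The two facts needed for least squares prediction are asserted without proof, namely that its weights are bounded and that the lemma extends to weights of either sign.

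### 1.2. Our main contributions

We estimate the Euclidean lengths of $a$ and $b$ instead of their entries. Two observations then do the work.

(a) The vector $b$ equals $u/\|u\|^2$, where $u$ has $m$ entries. If the integrals are positive, these entries sum to at least $m+1$. Hence $\|b\|\le\frac12$, whatever the signs and sizes of the prediction weights.

(b) Unless the step extrapolates, the least squares vector $a$ is an orthogonal projection of a probability vector. Hence $\|a\|\le1$.

The neighbour count, the case distinction and the maximization all disappear. Angles enter the Euclidean bound only when least squares extrapolates, which in a triangulation can happen only on the boundary.

Read without provisos, and with constants that are uniform over configurations, both propositions of JNS are false. Section 4 gives a counterexample for each proviso that we add.

### 1.3. Other work on stability

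Boundedness of one-level transforms is a necessary condition for Riesz stability; see Simoens and Vandewalle (2003) and Jansen and Oonincx (2005). Vanraes *et al.* (2002) studied sources of instability in one dimension. Cao *et al.* (2024), appendix A.3, discussed one-level boundedness for a line graph version of the JNS scheme with non-negative prediction weights.

The reduction to bounds on $a$ and $b$ is due to JNS, and the entries of $u$ occur in the proof of their lemma. Our sparsity argument is their vanishing moments argument in a compact form. Observation (b) is a version of the Gauss–Markov theorem. In regression diagnostics it is familiar as the bound on leverage within the convex hull of the design (Cook, 1979); see also Hoaglin and Welsch (1978). Our contribution is to combine it with observation (a) and to identify the boundary exceptions.

### 1.4. A small example

Consider a site at $(\frac34,0)$ with neighbours $(1,0)$, $(-1,0)$, $(0,1)$ and $(0,-1)$. Its least squares weights are $(\frac58,-\frac18,\frac14,\frac14)$. Thus even an ordinary interior site falls outside the non-negative case that JNS proved. However, these weights are a projection of $(\frac78,\frac18,0,0)$, so observations (a) and (b) both apply.

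### 1.5. Structure of the paper

Section 2 defines the transform and Section 3 proves the two theorems. Section 4 contains the counterexamples, on which the proofs do not depend, and Section 5 concludes.

## 2. The lifting scheme

Throughout, a prime denotes transposition and $\|\cdot\|$ is the Euclidean norm or its operator norm.

### 2.1. A single step

There are $n$ sites $\mathbf t_k$, each carrying a value $x_k$ and a scaling function integral $I_k$. The initial integrals are positive. In the plane they are the areas of the Voronoi cells within a bounded region $\Omega$.

A step selects the remaining site $i$ with smallest integral, a set $J$ of $m\ge1$ other remaining sites, called its neighbours, and weights $a=(a_j)_{j\in J}$ with $\sum a_j=1$. The new integrals $I^*=(I_j^*)_{j\in J}$ and the *minimum norm update* weights are

$$I_j^*=I_j+a_jI_i,\qquad b=I_i\,I^*/\|I^*\|^2. \tag{1}$$

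The value $x_i$ is replaced by the wavelet coefficient $d=x_i-\sum a_jx_j$. Each $x_j$, $j\in J$, is then replaced by $x_j+b_jd$, and site $i$ is removed. The values at the remaining sites are the scaling coefficients.

Extend $a$ and $b$ by zeros, let $e_i$ be the $i$th unit vector and let $E$ be the identity matrix. Since $a_i=b_i=0$, the *one-level transform* and its inverse are

$$T=(E+be_i')(E-e_ia'),\qquad T^{-1}=(E+e_ia')(E-be_i'). \tag{2}$$

### 2.2. Prediction rules

*Inverse distance* weights are proportional to the reciprocal distances from $i$ to its neighbours. *Natural neighbour* weights are the fractions of the Voronoi cell of $i$ that the neighbours inherit. In both cases $a$ is a probability vector.

*Least squares* prediction fits an affine function to the values on $J$ and evaluates it at $\mathbf t_i$. It *extrapolates* if $\mathbf t_i$ lies outside the convex hull of the neighbours.

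As a safeguard for extrapolation, JNS (section 4.3) proposed regressing on the first principal component of the neighbours only. We call this *projected least squares*. Let $\bar{\mathbf t}$ be the mean of the neighbours and put $s_k=v'(\mathbf t_k-\bar{\mathbf t})$, where the unit vector $v$ maximizes $\sigma^2=\sum_{j\in J}s_j^2$. For $m\ge2$ the weights are

$$a_j=1/m+s_is_j/\sigma^2. \tag{3}$$

*Definition 1.* A scheme in the plane is *$\theta$-homogeneous* if, at each step, the neighbours are those in a triangulation of the remaining sites whose angles are all at least $\theta>0$.

In such a scheme $2\le m\le2\pi/\theta$.

## 3. Theory

### 3.1. Stability

*Theorem 1.* Consider lifting with the minimum norm update.

(a) Any step that starts with positive integrals satisfies
$$\|b\|\le\tfrac12,\qquad \|a\|\le\|T^{\pm1}\|\le\tfrac32(1+\|a\|).$$

(b) Suppose that every step uses inverse distance, natural neighbour or non-extrapolating least squares prediction. Then the integrals stay positive, and every step has $\|a\|\le1$ and $\|T^{\pm1}\|\le3$.

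(c) Suppose that projected least squares steps are also allowed, that the scheme is $\theta$-homogeneous and that the integrals stay positive. Then every step has $\|T^{\pm1}\|\le8/\sin\theta$.

*Proof.* (a) Put $u_j=I_j/I_i+a_j$ for $j\in J$, so that $b=u/\|u\|^2$ by equation (1). As $I_i$ is the smallest integral, $\sum u_j\ge m+1$. The Cauchy–Schwarz inequality gives

$$\|b\|=\frac1{\|u\|}\le\frac{\sqrt m}{m+1}\le\frac12. \tag{4}$$

By equation (2), $\|T^{\pm1}\|\le(1+\|a\|)(1+\|b\|)$. For the lower bound, row $i$ of $T^{\pm1}$ contains the entries $\mp a_j$.

(b) A probability vector has length at most 1, which settles $\|a\|\le1$ for the first two rules. For least squares, write $\mathbf t_i=\sum_{j\in J} w_j\mathbf t_j$ with $w$ a probability vector. The affine function $g$ fitted to data $y$ takes the values $Hy$ on $J$, where $H$ is an orthogonal projection. Hence

$$g(\mathbf t_i)=\sum_{j\in J}w_j\,g(\mathbf t_j)=w'Hy,$$

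so $a=Hw$ and $\|a\|\le\|w\|\le1$.

A vector with length at most 1 and sum 1 has all its entries greater than $-1$. Thus $I_j^*\ge(1+a_j)I_i>0$ whenever $I_i>0$. By induction the integrals stay positive, and part (a) applies to every step.

(c) Steps of the kinds in part (b) still have $\|a\|\le1$, so consider the weights (3). Comparing $v$ with the direction of $\mathbf t_j-\bar{\mathbf t}$ shows that $\|\mathbf t_j-\bar{\mathbf t}\|\le\sigma$ for each $j\in J$. In any triangle $ijk$ of the triangulation, the sine rule gives

$$\|\mathbf t_i-\mathbf t_j\|\le\|\mathbf t_j-\mathbf t_k\|/\sin\theta\le2\sigma/\sin\theta .$$

Therefore $\|a\|\le1+|s_i|/\sigma\le2+2/\sin\theta$, and part (a) completes the proof. ∎

*Remark 1.* JNS did not specify a norm, and the result holds in every $l_p$-norm, $1\le p\le\infty$. Inequality (4) gives $\|b\|_1\le\sqrt m\,\|b\|<1$, so equation (2) gives $\|T^{\pm1}\|_p\le2(1+\|a\|_1)$. This is 4 for non-negative weights. For the other rules in parts (b) and (c), $\theta$-homogeneity gives $\|a\|_1\le(2\pi/\theta)^{1/2}\|a\|$.

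*Remark 2.* Whenever $I_i>0$ and $\|a\|\le1$, the proof shows that $0<b_j\le\frac12$ for $j\in J$. This recovers lemma 1 of JNS, and inequality (4) supplies the extension to signed weights that they asserted. The Haar step, with $m=1$ and equal integrals, attains $\frac12$.

*Remark 3.* Part (b) holds in any dimension and for any choice of neighbours. Part (a) also covers least squares extrapolation without the safeguard: given positive integrals, such steps are uniformly stable if and only if the lengths $\|a\|$ are bounded.

### 3.2. Sparsity

*Definition 2.* A function $f:\mathbb R^2\to\mathbb R$ is *Lipschitz $\nu$*, for $\nu>0$, if there are a constant $L$ and polynomials $P_{\mathbf s}$ of degree less than $\nu$ such that, for all $\mathbf s$ and $\mathbf t$,

$$|f(\mathbf t)-P_{\mathbf s}(\mathbf t)|\le L\|\mathbf t-\mathbf s\|^\nu. \tag{5}$$

This is the property used in the proof of JNS. The exponent printed in their definition 1 differs, evidently by a misprint.

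Let $C_r$ be the matrix taking the original data $x$ to the scaling coefficients after $r$ steps, and let $\|C_r\|_\infty$ be its largest absolute row sum. Each wavelet coefficient has the form $d=\delta'x$. Its *scale* $h$ is the diameter of $\{\mathbf t_k:\delta_k\ne0\}$.

Call a step *exact* if $\sum a_j\mathbf t_j=\mathbf t_i$, i.e. if it predicts affine functions without error. Unprojected least squares steps are exact whenever the prediction is uniquely defined. The identity of Sibson (1980) says that a natural neighbour step is exact if the whole Voronoi cell of $\mathbf t_i$ lies in $\Omega$.

*Theorem 2.* Let $x_k=f(\mathbf t_k)$, where $f$ is Lipschitz $\nu$ and the sites lie in the bounded region $\Omega$. Suppose that $\|C_r\|_\infty\le K$ for all $r$ and, if $\nu>1$, that the steps are exact. Put $\nu^*=\min(\nu,2)$. Then the coefficient produced by a step with weights $a$ satisfies

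$$|d|\le L^*K(1+\|a\|_1)\,h^{\nu^*},$$

where $L^*$ depends only on $f$, $\nu$ and $\Omega$. Here $\|a\|_1=1$ for natural neighbour prediction, and $\|a\|_1\le\sqrt m$ for non-extrapolating least squares.

*Proof.* First let $\nu\le2$, and take $L^*=L$. A polynomial of degree less than $\nu$ is predicted without error, so the update leaves its values unchanged. By induction all its wavelet coefficients vanish. Choose a site $\mathbf s$ at which $\delta$ is non-zero. Then

$$|d|=\Big|\sum_k\delta_k\{f(\mathbf t_k)-P_{\mathbf s}(\mathbf t_k)\}\Big|\le L\|\delta\|_1h^\nu .$$

Since $\delta'$ is a combination of rows of some $C_r$, with coefficients $1$ and $-a_j$, we have $\|\delta\|_1\le K(1+\|a\|_1)$.

If $\nu>2$, take a disc containing $\Omega$. By inequality (5), the polynomials $P_{\mathbf s}$, $\mathbf s\in\Omega$, differ from one another by uniformly bounded amounts on this disc. They lie in a finite dimensional space, so their second derivatives are uniformly bounded there. Replacing $P_{\mathbf s}$ by its tangent plane at $\mathbf s$ therefore gives inequality (5) on $\Omega$ with exponent 2 and some constant $L^*$, and the first case applies.

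The last assertion follows from $\|a\|_1\le\sqrt m\,\|a\|$ and the identity $a=Hw$ above. ∎

*Remark 4.* When $\|a\|_1$ is bounded, this is the conclusion of proposition 1 of JNS. Their proof also uses exactness and a bound on $\|a\|_1$, although their statement lists neither.

## 4. Examples

We write $\mathbf t=(\xi,\eta)$ and use Delaunay neighbours. Shrinking the sites and $\Omega$ together towards the origin changes none of the weights. For $f=\xi^2$ it also preserves $|d|/h^2$, so all the examples can be placed in one bounded region.

### 4.1. Extrapolation without the safeguard

Take sites $1,\dots,5$ at $(0,1)$, $(0,\varepsilon)$, $(-1,0)$, $(1,0)$ and $(0,-1)$, with $\Omega=[-1/\varepsilon,1/\varepsilon]\times[-1/\varepsilon,1]$, and let $\varepsilon\downarrow0$. Then $I_1\to\frac34$, $I_2\to1$ and the other areas are of order $\varepsilon^{-2}$.

Site 1 is removed first. Its neighbours 2, 3 and 4 receive least squares weights

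$$a=\Big(\frac1\varepsilon,\ \frac{\varepsilon-1}{2\varepsilon},\ \frac{\varepsilon-1}{2\varepsilon}\Big).$$

Site 2 now has integral of order $\varepsilon^{-1}$ and is removed next. Its neighbours 3, 4 and 5 receive weights $(1+\varepsilon)/2$, $(1+\varepsilon)/2$ and $-\varepsilon$, and a single triangle remains.

The integrals stay positive, and every angle of all three triangulations tends to $45^\circ$ or $90^\circ$. Nevertheless the first step has $\|T\|\ge1/\varepsilon$. Homogeneity therefore does not give stability without the safeguard.

The matrices $C_r$ are bounded, because $\|b\|=O(\varepsilon^2)$ at the first step and all weights are bounded at the second. Yet for $f=\xi^2$ the first coefficient is $1/\varepsilon-1$, at scale $h=2$. So the factor $1+\|a\|_1$ cannot be omitted from theorem 2.

### 4.2. Negative integrals

Take sites $1,\dots,5$ at $(10,10)$, $(-1,0)$, $(0,0)$, $(1,0)$ and $(-1,-1)$, with integrals $3,4,4,4$ and $5+\varepsilon$. Up to a common factor, these are the Voronoi areas when $\Omega$ is a suitable union of small discs about the sites. Use projected least squares.

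Site 1 has neighbours 2, 3 and 4, with weights $(-\frac{14}3,\frac13,\frac{16}3)$, so their integrals become $-10$, $5$ and $20$. Site 2 is removed next, with weights $(\frac12,\frac12)$ on sites 3 and 5. Equation (1) gives $I^*=(0,\varepsilon)$ and $b=(0,-10/\varepsilon)$, whence $\|T\|\ge10/\varepsilon$.

The triangulations do not depend on $\varepsilon$, so positivity cannot be omitted from theorem 1(c). It is used tacitly in the lemma of JNS.

### 4.3. Many neighbours

Even without extrapolation, theorem 2 needs its dependence on $m$. Take the origin, the site $(0,1)$ and the $2N+1$ sites $(\xi,-1+\xi^2/\sqrt N)$, where $\xi=k/N$ and $|k|\le N$.

For large $N$, all the other sites are neighbours of the origin. Indeed, the circle through the origin that is tangent to the parabola at a given site has centre $(\xi,(\xi^2-1)/2)+o(1)$, uniformly in $\xi$. It excludes $(0,1)$ and, having bounded radius, meets the flattening parabola only at that site. The circle with diameter from the origin to $(0,1)$ is also empty.

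Only the origin has a bounded Voronoi cell, so it is removed first if $\Omega$ is large. Stop after this least squares step. By inequality (4), $\|C_1\|_\infty\le1+\|b\|(1+\sqrt m)\le3$.

For $f=\xi^2$, symmetry reduces the fit to a regression on $\eta$. Over the neighbours, the centred sum of squares of $\eta$ is at most 7, whereas the centred sum of products of $\eta$ and $f$ is asymptotic to $2(\frac15-\frac19)\sqrt N$. The means of $\eta$ and $f$ tend to $-1$ and $\frac13$. Hence $|d|$ is at least of order $\sqrt m$, although $h\le3$.

### 4.4. Natural neighbours at the boundary

Non-negative weights cannot be exact at an extreme point of the convex hull of the sites, an effect that JNS allowed for in their section 4.2. If such a site is removed first, some affine $f$ has $d\ne0$. As the configuration shrinks, $|d|$ is proportional to $h$. Exactness therefore cannot be omitted from theorem 2 when $\nu>1$.

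## 5. Conclusions and future possibilities

While the integrals are positive, removing the site with smallest integral controls the update for every prediction rule that reproduces constants. One-level stability then depends only on the length of the prediction vector. For the three rules of JNS that length is at most 1, unless least squares extrapolates.

These bounds concern single steps, as does the proposition of JNS. They do not give uniform control of long products of steps, so they establish neither a Riesz basis property nor the assumed bound on $\|C_r\|_\infty$. Conditions on the sites that ensure either would be useful.
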